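# THE PRICE OF LONG CYCLES: EXTENDING COMPRESSED PREFERENCES FROM SMALL MENUS TO ALL MENUS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A compressed valuation with regret $\varepsilon$ on every priced menu of two outcomes can have regret close to $2\varepsilon$ on a larger menu. The *Price of Compressing Preferences* framework traces this loss to long directed cycles and shows that it is unavoidable while the labels stay fixed. We ask how many additional bits remove it entirely. For $m$ outcomes, bounded families of quasilinear valuations, unrestricted prices, and deterministic encoders and response rules, the worst-case answer is $\Theta(\log^2 m)$. Equivalently, covering a set of diameter one in the oscillation norm by balls of radius exactly $1/2$ takes $m^{\Theta(\log m)}$ balls in the worst case. More generally, for fixed $k\ge2$ and large $m$, extending a guarantee from menus of at most $k$ outcomes to all menus, at unchanged regret, costs between $\Omega((\log m)^{1+1/(k-1)})$ and $O((\log m)^{1+1/\lfloor k/2\rfloor})$ bits in the worst case. Hence no fixed menu size determines the required number of labels within a factor polynomial in $m$, while doubling the menu size always lowers the order of the cost. For $k\ge3$ our two exponents do not match.

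## 1 INTRODUCTION

A representation of preferences may be designed for a few alternatives at a time and later reused in a mechanism that offers many. It is then natural to ask how much of the information needed for large menus is already present in a representation that handles small ones.

We work in the model of Anonymous (2026), which we call the PCP paper. A valuation on $m$ outcomes is replaced by a label before prices are known, and a deterministic rule then chooses from a priced menu. That paper identifies the optimal regret of a label with a maximum cycle mean, and the optimal number of labels with a covering number in the oscillation norm. Its sharp diameter bound says that long cycles can raise regret by the factor $2-2/m$ over two-cycles. The bound concerns a single label. It leaves open whether splitting the label removes the loss cheaply, and a volume argument needs order $m$ bits to do so.

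Three lines of work are close. In geometry, Grünbaum's problem asks how many balls of diameter one are needed to cover a set of diameter one. One ball suffices in $\ell_\infty^m$, whereas Euclidean space can require exponentially many (Bourgain & Lindenstrauss, 1991). Our two-outcome question is this problem for the oscillation norm.

In learning theory, sup-norm covering numbers are bounded through the fat-shattering dimension (Rudelson & Vershynin, 2006). Using partial concept classes (Alon et al., 2021), Aiyer et al. (2026) obtain entropy $O(\log^2m)$ at every radius strictly above a critical one, with a nearly matching example. Their method would give regret $(1+\eta)\varepsilon$ here, at a cost that diverges as $\eta\to0$. At the critical radius itself, general classes can have linear entropy.

In communication complexity, the $O(\log^2m)$ protocol of Yannakakis (1991) for Clique versus Independent Set was shown to be nearly optimal by Balodis et al. (2021) and optimal by Pabbaraju (2026). That problem can be phrased through bicliques in digraphs without two-cycles (Bousquet et al., 2014). For $k=2$, our two separation statements, Lemma 3.4 and Proposition 4.2, are forms of these known results, and we claim no novelty for that case of them. Larger menus require versions for digraphs with no short cycles at all.

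**Contributions.** First, we extend guarantees from small menus to all menus with polylogarithmically many bits and no increase in regret (Theorem 3.1). The bound is independent of $\varepsilon$ and of the valuation family. Second, for each fixed $k$ we construct a family that needs one label for menus of size $k$ and superpolynomially many for all menus, even if slightly more regret is allowed (Theorem 4.1). Third, we combine the two to determine the cost for $k=2$ up to constants and to obtain an infinite hierarchy in the menu size (Section 5).

## 2 SMALL MENUS AND SHORT CYCLES

This section turns the question into a covering problem. Logarithms are to base two, except for $\ln$.

Let $\mathcal X=\{0,\dots,m-1\}$ with $m\ge2$. Valuations are vectors $v\in\mathbb R^m$ modulo constants, normalized when convenient by $v_0=0$. A *cell* is a nonempty bounded set of valuations. A menu consists of a nonempty $S\subseteq\mathcal X$ and prices $p\in\mathbb R^S$. Choosing $x\in S$ has regret
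$$\max_{y\in S}(v_y-p_y)-(v_x-p_x).$$
A *$k$-menu* is a menu with $|S|\le k$.

For a cell $\mathcal V$ and $\varepsilon>0$, let $K^{(k)}_\varepsilon(\mathcal V)$ be the fewest labels with which a deterministic encoder and response rule achieve regret at most $\varepsilon$ for all $v\in\mathcal V$ and all $k$-menus. The encoder sees only $v$. The response rule sees only the label and the menu. Write $K_\varepsilon=K_\varepsilon^{(m)}$.

**Definition 2.1 (Extension cost).** *For $k\ge2$,*
$$\Pi_k(m):=\sup_{\mathcal V,\ \varepsilon>0}\ \log\frac{K_\varepsilon(\mathcal V)}{K^{(k)}_\varepsilon(\mathcal V)}.$$

The oscillation distance is $d_{\rm str}(v,w)=\max_x(v_x-w_x)-\min_x(v_x-w_x)$. Let $\Delta(C)$ be the diameter of a cell $C$. Let $N(C,r)$ be the fewest closed balls of radius $r$, with arbitrary centers, that cover it. Give each ordered pair of outcomes the weight
$$A_{xy}=\sup_{v\in C}(v_y-v_x),$$
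and let $\rho_k(C)$ be the largest mean weight of a directed cycle of length at most $k$.

We use three results of the PCP paper: its Theorem 3.1, Corollary 3.2 and Theorem 5.1.

- **(F1)** The least worst-case regret of a deterministic rule on $C$, over all menus, is attained and equals $\rho_m(C)$.
- **(F2)** $\rho_2(C)=\Delta(C)/2$ and $\rho_m(C)\le\frac{m-1}{m}\Delta(C)$.
- **(F3)** $K_\varepsilon(\mathcal V)=N(\mathcal V,\varepsilon)$.

**Proposition 2.2 (Reduction to one cell).** *The least worst-case deterministic regret on $C$ over $k$-menus is attained and equals $\rho_k(C)$. Moreover, $\rho_k(C)\le\frac{k-1}{k}\Delta(C)$, and*
$$\Pi_k(m)=\sup\{\log N(C,1):\rho_k(C)\le1\}.$$

The proof is in Appendix A.1.

## 3 SMALL-MENU GUARANTEES EXTEND WITHOUT LOSS

We first show that control of short cycles gives a small cover at exactly the same radius.

**Theorem 3.1 (Lossless extension).** *For every integer $s\ge1$ there is a constant $C_s$ such that every cell on $m\ge2$ outcomes with $\rho_{2s}(C)\le1$ satisfies*
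$$\log N(C,1)\le C_s(\log m)^{1+1/s}.$$

The proof has three ingredients. The first shows that a suitable center for $v$ is determined by the values of $v$ at a few *pivot* outcomes. It combines the classical halving argument for tournaments with the use of digraph powers, as in Anbalagan et al. (2015).

**Lemma 3.2 (Few pivots).** *In a digraph on $m\ge2$ vertices with no directed cycle of length at most $2s$, loops included, some nonempty set of at most $\lceil(\log m)^{1/s}\rceil$ vertices has no common out-neighbor.*

The pivot values are real numbers, and we have no spare regret with which to absorb rounding errors. We therefore round them in a way that respects the relevant signs, in the spirit of Frank & Tardos (1987).

**Lemma 3.3 (Rounding with room to double the error).** *Fix $M$ affine functions on $\mathbb R^\ell$ and a cube $B$. There is a list of at most $(2M+4\ell)^{2\ell}$ pairs $(P,\hat t)$ with the following properties. Each $P$ is convex. Each function is either nonnegative throughout $P$ or nonpositive throughout $P$. For every $t\in B$, some pair satisfies $\hat t\in P$ and $2t-\hat t\in P$.*

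After rounding, some coordinates of the center are too high and others too low. The third ingredient repairs one of these two kinds of error, although we cannot choose which.

**Lemma 3.4 (Separation on one side).** *Let $D$ be a bipartite digraph on $m\ge2$ vertices, with parts $V_0,V_1$ and no directed cycle of length at most $2s$. There is a family $\mathcal Z$ of vertex sets, with $\log|\mathcal Z|=O_s((\log m)^{1+1/s})$, that has the following property. Suppose $L,H$ are vertex sets and every vertex of $L$ has an arc to every vertex of $H$ in the opposite part. Then some $i\in\{0,1\}$ and $Z\in\mathcal Z$ satisfy*
$$H\cap V_i\subseteq Z\subseteq V_i\setminus L.$$

To finish, we use the freedom to add a constant to the center. For each constant, at least one kind of error can be repaired. Both repair conditions are closed, so connectedness of the real line gives a constant for which both hold. That constant does not affect choices and is never transmitted.

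Proofs are in Appendix A.2.

## 4 CELLS WHOSE DIFFICULTY LIES IN LONG CYCLES

We now show that, for every fixed menu size, the extension can cost much more than $\log m$ bits.

**Theorem 4.1 (Hard cells).** *For every $k\ge2$ there is $c_k>0$ such that, for all sufficiently large $m$, some finite cell $C$ on $m$ outcomes has $\Delta(C)\le1$ and*
$$\log N(C,r)\ge c_k(\log m)^{1+1/(k-1)}\qquad\text{for every }0<r<\frac{k}{k+1}.$$

By Proposition 2.2, one label gives this cell regret at most $(k-1)/k$ on every $k$-menu. Any all-menu guarantee below $k/(k+1)$ needs superpolynomially many labels.

The valuations are truncated distance functions in the following digraph.

**Proposition 4.2 (Hard separation at large girth).** *For every $k\ge2$ there are $\eta,\Lambda>0$ such that, for each $n\ge k$, there is a finite bipartite digraph $\Gamma$ with parts $\Theta$ and $\mathcal X$ satisfying the following.*

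1. *$|\mathcal X|\le2^{\Lambda n^{k-1}}$, and each $\theta\in\Theta$ has a nonempty in-neighborhood $L_\theta$ and a nonempty out-neighborhood $H_\theta$.*
2. *Every directed cycle has length at least $2(k+1)$.*
3. *For each $Z\subseteq\mathcal X$, the relation $H_\theta\subseteq Z\subseteq\mathcal X\setminus L_\theta$ holds for at most a $2^{-\eta\binom nk}$ fraction of $\Theta$.*

A type $\theta$ holds one word over $\mathbb Z_{k+1}$ for each $k$-subset of $[n]$. An outcome reads short prefixes of the words whose subsets contain a given element. Any $k$ outcomes read a common word, and this excludes short cycles. Each outcome reads only a $k/n$ fraction of the words, which produces the gap between $n^{k-1}$ and $n^k$.

Two tools in the proof are borrowed. Random reading orders with a small total first-hit time come from Pabbaraju (2026). The rank bound is the standard one for the Sperner capacity of a directed cycle (Calderbank et al., 1993; Alon, 1998). Proofs are in Appendix A.3.

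## 5 INFORMATION REQUIRED FOR THE EXTENSION

The two preceding sections give the main result.

**Theorem 5.1 (The price of long cycles).** *For fixed $k\ge2$ and all sufficiently large $m$,*
$$c_k(\log m)^{1+1/(k-1)}\ \le\ \Pi_k(m)\ \le\ C_{\lfloor k/2\rfloor}(\log m)^{1+1/\lfloor k/2\rfloor}.$$
*In particular, $\Pi_2(m)=\Theta(\log^2m)$. For every fixed $k$, we also have $\Pi_k(m)/\log m\to\infty$ and $\Pi_{2k}(m)=o(\Pi_k(m))$.*

Thus $O(\log^2m)$ further bits turn any representation for priced pairs, whatever its response rule, into one decoded by surrogates of distortion at most $\varepsilon$. This is the certificate used by the incentive and welfare bounds of the PCP paper.

One may also accept some increase in regret. Define
$$G(m,r):=\sup\{\log N(C,r):\Delta(C)\le1\}.$$
This is the worst-case cost, in bits, of turning regret $\varepsilon$ on pairs into regret $2r\varepsilon$ on all menus.

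**Corollary 5.2 (Bits against regret).** *Fix $r\in(0,1)$ and let $m\to\infty$.*

1. *If $r<1/2$, then $G(m,r)=\Theta(m)$.*
2. *If $1/2\le r<2/3$, then $G(m,r)=\Theta(\log^2m)$.*
3. *If $r\ge2/3$ and $k=\lfloor1/(1-r)\rfloor$, then $G(m,r)$ is $\Omega((\log m)^{1+1/(k-1)})$ and $O((\log m)^{1+1/\lfloor k/2\rfloor})$.*

The critical radius $1/2$ therefore belongs to the inexpensive regime. Allowing regret to grow by a fixed factor below $4/3$ saves at most a constant factor in bits. Proofs are in Appendix A.4.

## 6 LIMITATIONS AND CONCLUSION

The results concern deterministic representations, unrestricted prices and worst-case regret. They count label bits and make no claim about running time or codebook storage. Constants depend on $k$. For $k\ge3$ we determine the excess of the exponent over one only within a factor of two. The first open case is $k=3$, where our exponents are $3/2$ and $2$.

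For representations built for priced pairs, the answer is complete up to constants. The factor $2-2/m$ caused by long cycles can always be removed with $O(\log^2m)$ bits, and some families need that many.

## 7 STATEMENTS

**AI use.** This paper was written by an AI system. Its proofs use no computation and have not been machine-checked.

## A PROOFS

### A.1 Proof of Proposition 2.2

Apply (F1) to the restriction of $C$ to each $S$ with $2\le|S|\le k$. A rule for all $k$-menus handles every menu inside $S$, so its worst-case regret is at least the largest cycle mean inside $S$. Conversely, on a menu with outcome set $S$, use an optimal rule for that restriction. Singleton menus have no regret. This proves the first claim. Applying (F2) to the same restrictions proves the second.

Each nonempty label class of a $k$-menu representation with regret $\varepsilon$ has $\rho_k\le\varepsilon$. Cover the classes separately, rescale, and apply (F3). This bounds $\Pi_k(m)$ by the stated supremum. Conversely, if $\rho_k(C)\le1$, then $K_1^{(k)}(C)=1$ and $K_1(C)=N(C,1)$. ∎

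### A.2 Proofs for Section 3

#### A.2.1 Proof of Lemma 3.2

Put $\ell=\lceil(\log m)^{1/s}\rceil$. Write $x\Rightarrow y$ if there is a walk of length exactly $s$ from $x$ to $y$. This relation has no loops or two-cycles. Hence every nonempty set $U$ contains a vertex with fewer than $|U|/2$ successors in $U$.

Start with all vertices, and repeatedly replace $U$ by the successors in $U$ of such a vertex. This selects at most $\lceil\log m\rceil\le\ell^s$ vertices with no common $\Rightarrow$-successor.

Suppose every nonempty set of at most $\ell$ vertices had a common out-neighbor. Split the selected vertices into at most $\ell^{s-1}$ groups of size at most $\ell$, and replace each group by a common out-neighbor. After $s$ such rounds one vertex remains. It is a common $\Rightarrow$-successor, a contradiction. ∎

#### A.2.2 Proof of Lemma 3.3

The zero sets of the nonconstant functions cut $B$ into at most $\sum_{i\le\ell}\binom Mi\le(M+1)^\ell$ closed full-dimensional polytopes $P$. Each has the required sign property and is defined by at most $M+2\ell$ inequalities.

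A complete flag of faces of $P$ is specified by making $\ell$ inequalities tight in succession. The barycentric subdivision of $P$ therefore has at most $(M+2\ell)^\ell$ full-dimensional simplices. For each such simplex, with vertices $z_0,\dots,z_\ell$, list all pairs $(P,\hat t)$ with
$$\hat t=\sum_i\frac{n_i}{\ell+1}z_i,\qquad n_i\in\mathbb Z_{\ge0},\quad\sum_i n_i=\ell+1.$$
There are $\binom{2\ell+1}{\ell}\le4^\ell$ choices, which gives the claimed total.

Let $t=\sum_i\lambda_iz_i$ lie in one of these simplices. Since $\sum_i\lfloor2(\ell+1)\lambda_i\rfloor\ge\ell+1$, we can choose the integers so that $n_i\le2(\ell+1)\lambda_i$ for all $i$. Then $\hat t$ and $2t-\hat t$ both lie in the simplex. ∎

#### A.2.3 Proof of Lemma 3.4

A sender who knows $(L,H)$ will describe $Z$ to a receiver who knows only $D$. Vertices receive correct marks of the form "not in $L$" or "not in $H$", and are never marked twice. The procedure runs in phases until one part is fully marked. The vertices of that part marked "not in $L$" form a valid $Z$. It suffices to bound the length of the message.

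Let $R_j(z)$ be the set of endpoints of walks of length exactly $j$ from $z$ in $D$. For $z\in V_i$ it lies in $V_{i+j}$, with indices modulo two. Put
$$\lambda=(\log m)^{1/s},\qquad\delta_s=\tfrac34,\qquad\delta_j=2^{-\lambda^{s-j}}\quad(0\le j<s).$$
In particular, $\delta_0=1/m$. The auxiliary sets below are chosen by fixed rules, so the receiver can reproduce them.

*Start of a phase.* Let $U_0,U_1$ be the unmarked sets at the start of the phase. Both are nonempty, so their sizes $n_0,n_1$ are less than $m$. For $F\subseteq V_i$, let $\mu(F)$ be the number of *currently* unmarked vertices of $F$, divided by $n_i$.

The relation $y\in R_s(z)$ has no loops or two-cycles. If $s$ is even, the average of $\mu(R_s(z))$ over $z\in U_0$ is therefore at most $1/2$. If $s$ is odd, its averages over $U_0$ and over $U_1$ sum to at most one. By Markov's inequality, some $U_i$ contains a set $S_s$ of at least $n_i/3$ vertices with $\mu(R_s(z))\le\delta_s$.

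*Steps $j=s,\dots,1$.* We have a nonempty $S_j\subseteq U_i$ with $\mu(R_j(z))\le\delta_j$ for all $z\in S_j$. Let $E_j$ consist of the vertices that lie in $R_{j-1}(z)$ for at least a $\delta_{j-1}/2$ fraction of $z\in S_j$. Random sampling and a union bound give $T_j\subseteq S_j$ with
$$|T_j|\le\lceil2\ln m/\delta_{j-1}\rceil,\qquad E_j\subseteq\bigcup_{z\in T_j}R_{j-1}(z).$$

- If $L$ meets $E_j$, the sender announces $j$ and some $z\in T_j$ for which $R_{j-1}(z)$ meets $L$. Then $H\cap V_{i+j}\subseteq R_j(z)$. Mark the unmarked vertices of $V_{i+j}\setminus R_j(z)$ "not in $H$", and end the phase. At most $\delta_jn_{i+j}$ vertices of that part remain unmarked.
- Otherwise, mark the unmarked vertices of $E_j$ "not in $L$". By double counting, the average of $\mu(R_{j-1}(z))$ over $S_j$ is now at most $\delta_{j-1}/2$. So at least half of $S_j$ satisfies $\mu(R_{j-1}(z))\le\delta_{j-1}$. Call this subset $S_{j-1}$ and continue.

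If all $s$ steps take the second branch, the sender announces $0$. Every $z\in S_0$ then has $\mu(\{z\})\le1/m<1/n_i$, so it is marked. In this case the phase has marked at least a $2^{-s}/3$ fraction of $U_i$.

*Length.* Between phases, consider $\Phi=\log(n_0n_1)\in[0,2\log m]$. An announcement with $j\ge1$ takes $O_s(\lambda^{s-j+1})$ bits, because $\log\log m\le s\lambda$. Unless it ends the procedure, it lowers $\Phi$ by at least $\log(1/\delta_j)\ge0.4\lambda^{s-j}$. An announcement of $0$ takes $O_s(1)$ bits and, unless final, lowers $\Phi$ by $\Omega_s(1)$.

Thus each nonfinal phase costs $O_s(\lambda)$ bits per unit decrease of $\Phi$. The final phase costs $O_s(\log m)$ bits. The total is $O_s(\lambda\log m)$. ∎

#### A.2.4 Proof of Theorem 3.1

Set $a_{xy}=A_{xy}-1$ for $x\ne y$, and $a_{xx}=0$. Every $v\in C$ satisfies
$$v_y-v_x\le1+a_{xy},\tag{1}$$
and every cycle of length at most $2s$ has nonpositive $a$-weight. Put $\ell=\lceil(\log m)^{1/s}\rceil$ and fix $v\in C$. We find a center for $v$ in a short list that depends only on $C$.

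*Step 1: a center with $\ell$ real parameters.* Draw an arc $x\to y$ when $v_y-v_x<a_{xy}$. Every cycle of this digraph has positive $a$-weight, so it has length greater than $2s$. Lemma 3.2 gives pivots $o_1,\dots,o_\ell$, possibly repeated, with no common out-neighbor. Define
$$t_i=v_{o_i},\qquad h_y=\min_i\,(t_i+a_{o_iy}).$$
The choice of pivots gives $h_y\le v_y$ for every $y$. Inequality (1) gives $v_y\le h_y+1$.

*Step 2: rounding.* Under the normalization $v_0=0$, the vector $t$ lies in a cube depending only on $C$. Apply Lemma 3.3 to the $\ell^2m^2$ affine functions
$$f_{ijxy}(t')=a_{xy}-(t'_j+a_{o_jy})+(t'_i+a_{o_ix}),$$
and let $(P,\hat t)$ be a pair serving $t$. By convexity, $t\in P$.

The functions with $x=y$ have constant weak signs on $P$. Hence, for each $y$, one index $\sigma(y)$ minimizes $t'_i+a_{o_iy}$ throughout $P$. Fix such a map $\sigma$ for each choice of pivots and $P$. Define
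$$w_y=\hat t_{\sigma(y)}+a_{o_{\sigma(y)}y},\qquad b_{xy}=a_{xy}-w_y+w_x.$$
Call the pivots together with $(P,\hat t)$ the *header*. The header determines $\sigma$, $w$ and $b$. The number of headers is at most $m^\ell(2\ell^2m^2+4\ell)^{2\ell}=m^{O(\ell)}$.

Put $u=v-w$ and $g=h-w$. Then $g_y=t_{\sigma(y)}-\hat t_{\sigma(y)}$, so $g$ is constant on each fiber of $\sigma$. Cycles have the same weight under $b$ as under $a$, and
$$g_y\le u_y\le g_y+1,\qquad u_y-u_x\le1+b_{xy}.\tag{2}$$
The function $f_{\sigma(y)\sigma(x)yx}$ equals $b_{yx}$ at $\hat t$ and $b_{yx}+2(g_y-g_x)$ at $2t-\hat t$. Both points lie in $P$, so
$$b_{yx}<0\quad\Longrightarrow\quad g_y-g_x\le|b_{yx}|/2.\tag{3}$$

*Step 3: lists of corrections.* Consider each of the at most $2^\ell$ ordered partitions $(X,Y)$ of $\mathcal X$ into unions of fibers of $\sigma$, allowing an empty part. For $x\in X$ and $y\in Y$, draw $x\to y$ if $b_{xy}>0$, and draw $y\to x$ if $b_{yx}\ge0$. Every cycle of this bipartite digraph has positive $b$-weight. Lemma 3.4 therefore supplies a family $\mathcal Z_{X,Y}$.

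For this partition, define step sizes
$$\omega_x=\tfrac12\min\{|b_{yx}|:y\in Y,\ b_{yx}<0\}\quad(x\in X),$$
$$\omega_y=\tfrac12\min\{|b_{yx}|:x\in X,\ b_{yx}<0\}\quad(y\in Y),$$
where an empty minimum is taken to be zero.

Let $\mathcal W^-$ consist of $0$ and the vectors $-\omega\mathbf 1_{X\setminus Z}$. Let $\mathcal W^+$ consist of $0$ and the vectors $\omega\mathbf 1_{Y\cap Z}$. Products are coordinatewise, and we range over all the partitions and all $Z\in\mathcal Z_{X,Y}$. Both lists depend only on $C$ and the header.

For $c\in\mathbb R$, say that:

- $\xi^-\in\mathcal W^-$ is *valid at $c$* if $u_z-\xi^-_z\ge c$ for all $z$, and $u_z-\xi^-_z\le c+1$ whenever $\xi^-_z\ne0$;
- $\xi^+\in\mathcal W^+$ is *valid at $c$* if $u_z-\xi^+_z\le c+1$ for all $z$, and $u_z-\xi^+_z\ge c$ whenever $\xi^+_z\ne0$.

Let $I^\pm$ be the set of $c$ at which some member of $\mathcal W^\pm$ is valid. The lists are finite, so both sets are closed. The zero vector shows that $I^-$ contains all sufficiently negative $c$ and $I^+$ all sufficiently large $c$.

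*Step 4: $I^-\cup I^+=\mathbb R$.* Fix $c$, and use the partition $X=\{z:g_z<c\}$, $Y=\{z:g_z\ge c\}$. By (2), $u\ge c$ on $Y$ and $u\le c+1$ on $X$. Put
$$L_X=\{x\in X:u_x<c\},\qquad H_X=\{x\in X:u_x>c+1-\omega_x\},$$
$$H_Y=\{y\in Y:u_y>c+1\},\qquad L_Y=\{y\in Y:u_y<c+\omega_y\}.$$
If $L_X$ is empty, the zero vector shows $c\in I^-$. If $H_Y$ is empty, it shows $c\in I^+$. Assume both are nonempty.

We first check the hypothesis of Lemma 3.4. For $x\in L_X$ and $y\in H_Y$, (2) gives $b_{xy}>0$, so $x\to y$. For $y\in L_Y$ and $x\in H_X$, (2) gives $b_{yx}>-\omega_x-\omega_y$. If $b_{yx}$ were negative, the definition of $\omega$ would give $\omega_x+\omega_y\le-b_{yx}$, a contradiction. So $y\to x$.

We next check that the steps are long enough. For $x\in L_X$ and $y\in H_Y$, the two-cycle inequality gives $b_{yx}\le-b_{xy}<0$. Thus the minima defining $\omega_x$ and $\omega_y$ are over nonempty sets. Let $y'\in Y$ and $x'\in X$ attain them. By (3) and (2),
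$$\omega_x\ge g_{y'}-g_x\ge c-u_x,\qquad\omega_y\ge g_y-g_{x'}\ge u_y-1-c.\tag{4}$$

Apply Lemma 3.4 with $L=L_X\cup L_Y$ and $H=H_X\cup H_Y$.

- If $H_X\subseteq Z\subseteq X\setminus L_X$, then $X\setminus Z$ contains $L_X$ and avoids $H_X$. By (4), $-\omega\mathbf 1_{X\setminus Z}$ is valid at $c$.
- If $H_Y\subseteq Z\subseteq Y\setminus L_Y$, then (4) likewise shows that $\omega\mathbf 1_{Y\cap Z}$ is valid at $c$.

*Step 5: combining the corrections.* Since $\mathbb R$ is connected, the nonempty closed sets $I^-$ and $I^+$ share a point $c$. Take $\xi^-$ and $\xi^+$ valid there. Set $\xi_z=\xi^-_z$ when this is nonzero, and $\xi_z=\xi_z^+$ otherwise.

If $\xi_z\ne0$, the correction that supplied it gives $c\le u_z-\xi_z\le c+1$. If $\xi_z=0$, both corrections vanish at $z$, and each supplies one of these two inequalities. Hence $d_{\rm str}(v,w+\xi)\le1$.

The center $w+\xi$ is determined by the header and the pair $(\xi^-,\xi^+)$. Therefore
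$$N(C,1)\le m^{O(\ell)}\Big(1+2^\ell\,2^{O_s((\log m)^{1+1/s})}\Big)^2,$$
as required. ∎

### A.3 Proofs for Section 4

No prices appear in this subsection, and we write $p=k+1$.

#### A.3.1 A density lemma for words

Choose $\eta\in(0,1/2)$ so small that $2^{\eta+h_2(\eta)}p^\eta\le p/(p-1)$, where $h_2$ is the binary entropy. For an integer $q\ge1$, put $T=\lceil4/\eta\rceil q$ and $\Omega=\mathbb Z_p^T$.

For distinct words $\alpha,\beta\in\Omega$, let $\tau(\alpha,\beta)$ be the first position at which they differ. Write $\alpha\prec\beta$ if $\beta-\alpha$ equals $1$ at that position.

**Lemma A.1.** *(a) The relation $\prec$ has no closed walk of length between $1$ and $k$.*

*(b) Every $B\subseteq\Omega^q$ of density greater than $2^{-\eta q}$ contains tuples $(\alpha_e)$ and $(\beta_e)$ such that $\alpha_e\prec\beta_e$ for all $e\in[q]$ and $\sum_e\tau(\alpha_e,\beta_e)\le T$.*

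*Proof.* (a) Consider the first position at which the words of such a walk do not all agree. At that position every step adds $0$ or $1$, and at least one step adds $1$. The total lies in $\{1,\dots,k\}$ and is nonzero modulo $p$, a contradiction.

(b) *Reading orders.* Choose $\pi(e,t)\in[q]$ independently and uniformly for $e\in[q]$ and $t\ge1$. For $S\subseteq[q]$ with $|S|\ge\eta q$, let $\tau_e(S)$ be the first $t$ with $\pi(e,t)\in S$. These are independent geometric variables. If $Y$ is binomial with parameters $T$ and $|S|/q$, then
$$\Pr\Big[\sum_e\tau_e(S)>T\Big]=\Pr[Y<q]\le2^q\,\mathbb E\,2^{-Y}\le2^q(1-\eta/2)^T\le2^q\exp(-2q).$$
There are at most $2^q$ sets $S$, and $4\exp(-2)<1$. We may therefore fix $\pi$ so that $\sum_e\tau_e(S)\le T$ for all of them.

*Restriction.* Define the homomorphism $\phi:\mathbb Z_p^q\to\Omega^q$ by $\phi(z)_{e,t}=z_{\pi(e,t)}$. By averaging, there is $\gamma\in\Omega^q$ for which $J=\{z:\gamma+\phi(z)\in B\}$ has density greater than $2^{-\eta q}$.

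A Hamming ball of radius $\eta q$ in $\mathbb Z_p^q$ has at most $2^{h_2(\eta)q}p^{\eta q}$ points. By the choice of $\eta$, greedy selection gives $J'\subseteq J$ with $|J'|>(p-1)^q$ and all pairwise Hamming distances greater than $\eta q$.

*Rank.* Let $W$ be the real $p\times p$ matrix with $W_{aa}=1$ and $W_{a,a+1}=-1$ for $a\in\mathbb Z_p$, and zeros elsewhere. It has rank $p-1$. Thus $W^{\otimes q}$ has rank $(p-1)^q$ and unit diagonal, and its principal submatrix on $J'$ cannot be the identity. A nonzero off-diagonal entry gives distinct $z,z'\in J'$ with $z'-z=\mathbf 1_S$ for some $S$. By the distance condition, $|S|>\eta q$.

The tuples $\gamma+\phi(z)$ and $\gamma+\phi(z')$ lie in $B$. Their $e$-th words first differ at position $\tau_e(S)$, where the difference is $1$. ∎

#### A.3.2 Proof of Proposition 4.2

Let $I$ be the set of $k$-subsets of $[n]$, and let $Q_i=\{e\in I:i\in e\}$. Each $Q_i$ has size $q=\binom{n-1}{k-1}$. Each $e$ lies in exactly $k$ of these sets, and any $k$ or fewer of them have a common element. Use Lemma A.1 with this $q$, and set $\Theta=\Omega^I$.

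An outcome is a pair $x=(i,(\zeta_e)_{e\in Q_i})$, where the $\zeta_e$ are nonempty words over $\mathbb Z_p$ of total length at most $T$. Let $\zeta_e^+$ be obtained by adding $1$ to the last letter of $\zeta_e$. Draw

- $\theta\to x$ if $\zeta_e$ is a prefix of $\theta_e$ for every $e\in Q_i$;
- $x\to\theta$ if $\zeta_e^+$ is a prefix of $\theta_e$ for every $e\in Q_i$.

*Property 1.* The number of outcomes is at most
$$n\sum_{t=1}^T2^{t-1}p^t\le n(2p)^T\le2^{\Lambda n^{k-1}}$$
for a constant $\Lambda$ depending only on $k$. Words of length one show that $L_\theta$ and $H_\theta$ are nonempty.

*Property 2.* If $\theta\to x\to\theta'$ and $x$ has index $i$, then $\theta_e\prec\theta'_e$ for all $e\in Q_i$. A cycle of length at most $2k$ contains at most $k$ outcomes. Choose $e$ common to their sets $Q_i$. The $e$-th words of the types on the cycle then contradict Lemma A.1(a).

*Property 3.* Fix $Z$, and let $F$ be the set of types with $H_\theta\subseteq Z\subseteq\mathcal X\setminus L_\theta$. Then $H_\theta\cap L_{\theta'}=\emptyset$ for all $\theta,\theta'\in F$.

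Let $F_i\subseteq\Omega^{Q_i}$ be the projection of $F$. If its density exceeded $2^{-\eta q}$, Lemma A.1(b) would give $\theta,\theta'\in F$ with $\theta_e\prec\theta'_e$ on $Q_i$ and $\sum_{e\in Q_i}\tau(\theta_e,\theta'_e)\le T$. The prefixes of $\theta_e$ of length $\tau(\theta_e,\theta'_e)$ would then define an outcome in $H_\theta\cap L_{\theta'}$. So every $F_i$ has density at most $2^{-\eta q}$.

Shearer's inequality (Chung et al., 1986) states that $|F|^k\le\prod_i|F_i|$ when every coordinate lies in $k$ of the sets $Q_i$. Since $nq=k|I|$,
$$|F|^k\le\big(2^{-\eta}|\Omega|\big)^{nq}=\big(2^{-\eta|I|}|\Theta|\big)^k.\qquad∎$$

#### A.3.3 Proof of Theorem 4.1

Take $\Gamma$ from Proposition 4.2 with $n=\lfloor(\log m/\Lambda)^{1/(k-1)}\rfloor$. Add isolated outcomes until there are exactly $m$. Properties 2 and 3 are preserved.

Let $\operatorname{dist}$ be directed distance in $\Gamma$, possibly infinite. For vertices $a,b$ in opposite parts, put
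$$\psi(a,b)=(p-\operatorname{dist}(a,b))_+-(p-\operatorname{dist}(b,a))_+.$$
This function is antisymmetric and at most $p$. Property 2 gives $\operatorname{dist}(a,b)+\operatorname{dist}(b,a)\ge2p$, so at most one of its two terms is nonzero. Define
$$v^\theta_x=\frac{\psi(\theta,x)}{2p},\qquad C=\{v^\theta:\theta\in\Theta\}.$$

*Diameter.* For types $\theta,\theta'$ and outcomes $x,y$,
$$2p\big[(v^\theta_y-v^{\theta'}_y)-(v^\theta_x-v^{\theta'}_x)\big]=\psi(\theta,y)+\psi(y,\theta')+\psi(\theta',x)+\psi(x,\theta).$$
If at most two summands are positive, the sum is at most $2p$.

Otherwise, relabel the four vertices cyclically as $z_1,\dots,z_4$ so that the first three summands are positive. Put $d=\sum_{j=1}^3\operatorname{dist}(z_j,z_{j+1})$. Those three summands total $3p-d$. Also $\operatorname{dist}(z_1,z_4)\le d$, and hence $\operatorname{dist}(z_4,z_1)\ge2p-d$. Therefore
$$\psi(z_4,z_1)\le(d-p)_+-(p-d)_+=d-p.$$
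The sum is again at most $2p$. This proves $\Delta(C)\le1$.

*Covering number.* For $x\in L_\theta$ and $y\in H_\theta$ we have $v^\theta_y-v^\theta_x=k/(k+1)$. If $d_{\rm str}(v^\theta,w)\le r<k/(k+1)$, then $w_y>w_x$ for all such pairs. So one of the at most $m$ sets $\{z:w_z\ge w_y\}$, $y\in\mathcal X$, contains $H_\theta$ and avoids $L_\theta$.

By Property 3, one center serves at most an $m2^{-\eta\binom nk}$ fraction of the types. Hence
$$\log N(C,r)\ge\eta\binom nk-\log m\ge c_k(\log m)^{k/(k-1)}$$
for all sufficiently large $m$. ∎

### A.4 Proofs for Section 5

#### A.4.1 Proof of Theorem 5.1

Take $s=\lfloor k/2\rfloor$. Since $\rho_{2s}\le\rho_k$, Proposition 2.2 and Theorem 3.1 give the upper bound.

For the lower bound, take the cell $C$ of Theorem 4.1 and $\varepsilon=(k-1)/k$. Proposition 2.2 gives $K^{(k)}_\varepsilon(C)=1$. Since $\varepsilon<k/(k+1)$, Theorem 4.1 and (F3) give the required bound on $K_\varepsilon(C)$.

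The two exponents coincide at $k=2$. The remaining assertions follow from $0<1/k<1/(k-1)$. ∎

#### A.4.2 Proof of Corollary 5.2

Valuations modulo constants form a normed space of dimension $m-1$. A set of diameter at most one lies in a unit ball, so the usual packing argument gives $N(C,r)\le(1+2/r)^{m-1}$. By volume, a ball of radius $1/2$ needs at least $(2r)^{-(m-1)}$ balls of radius $r$. This proves part 1.

For $r\ge1/2$, put $k=\lfloor1/(1-r)\rfloor$, so that $(k-1)/k\le r<k/(k+1)$. Theorem 4.1 gives the lower bound. If $\Delta(C)\le1$, then $\rho_k(C)\le r$ by Proposition 2.2. Applying Theorem 3.1 to $C/r$ with $s=\lfloor k/2\rfloor$ gives the upper bound. Part 2 is the case $k=2$, and part 3 is the case $k\ge3$. ∎
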